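# Entanglement gives an unconditional logarithmic speedup over online classical computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unconditional quantum advantages on classical data are usually proved against classical models of limited depth, memory or architecture. We prove an advantage in total running time that needs none of these limits. The classical model is only required to be online: it must translate each token before it receives the next. We give an explicit translation task, a relation on $N$ uniformly random bits, that a quantum model solves with $O(N)$ elementary gates, including the preparation of its Bell pairs. Every online classical circuit needs $\Omega(N\log N)$ gates. The same logarithmic gap holds between random-access machines, even if the classical machine has unlimited precomputation and pays only for memory accesses. Under constant-strength gate noise, with undisturbed storage and reliable classical control, $N(\log\log N)^{O(1)}$ quantum gates suffice. In the noiseless setting, a variant of the task keeps the full gap using only $O(\log^2N)$ qubits.

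## I. Introduction

Can one prove that a quantum computer does less work than every classical computer on a classical task? Speedups such as Grover's require access to the input in superposition [1]. For inputs that arrive as ordinary bits, the unconditional results restrict the classical competitor. They bound its depth [2–4], fix its architecture [5], or limit its memory [6–8].

Zhao and Deng [9] gave a simple result of the last kind. Their model translates a sequence by measuring pre-shared Bell pairs, and no information passes between positions. A classical model must instead carry linearly many bits across the middle of the sequence. However, a computer that stores the first half of the input solves their task in linear time, and the quantum model also uses linearly many gates. They asked for advantages that hold against broader families of classical algorithms, and asked how efficiently entanglement can be converted into advantage.

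In this work we keep one feature of autoregressive models, that outputs are produced online, and drop the other restrictions. We construct a task that takes linear quantum work and $\Omega(N\log N)$ classical work. The lower bound holds for Boolean circuits and in the cell-probe model [10], which covers programs on a random-access machine (RAM). On the quantum side every gate is counted, and the input is never queried in superposition. We know of no earlier proof of a superconstant quantum speedup in these models.

The limits of the result are as follows. The gap is logarithmic, the task is a relation rather than a function, and nothing is claimed about algorithms that see the whole input before answering. To our knowledge, the best cell-probe lower bounds for any explicit dynamic problem are only about the square of a logarithm per operation [11]. A polynomial gap in this generality would therefore need new classical techniques.

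The proof draws on three lines of work.

- **Distributed Fourier sampling.** Brassard, Cleve and Tapp [12] introduced the measurement on Bell pairs that we use. Montanaro [13] showed that sampling its outcomes approximately needs communication exponential in the number of pairs. We need a linear bound for a checkable score, and we prove one by a short coupling argument. The fact behind it, that inner products on large product sets resemble mixtures of shifted Gaussians, goes back to Chakrabarti and Regev [14]; see also [15].
- **Information transfer.** Adding communication bounds over time scales is the overlap method for online computation [16–18]. We handle adaptive memory addresses with a separator, following Pătraşcu and Thorup [19].
- **Mass production.** Many evaluations of one function can cost little more than a single evaluation, classically [20] and quantumly [21]. We use an elementary approximate form of this.

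Our contribution is to combine these into a task where the classical costs at different time scales add up, while the quantum costs are shared.

## II. Results

### A. Framework and models

The input consists of $n=2^D$ independent uniform tokens $x_0,\dots,x_{n-1}\in\{\pm1\}^B$, where $B=2^b$. Its length is $N=nB$ bits. A model is *online* if it outputs $y_c$ before receiving $x_{c+1}$. As in [9], its *score* is the probability that the whole translation is valid. All asymptotic statements refer to $n\to\infty$.

We consider two classical models.

A *causal circuit* is a Boolean circuit with fan-in two, unbounded fan-out and free random bits. It has no path from $x_{c'}$ to $y_c$ when $c'>c$. Its cost is its number of gates.

An *online cell-probe algorithm* has $2^w$ memory cells of $w$ bits each. Their initial contents are arbitrary but independent of the input. At step $c$ the algorithm is given $c$, the whole token $x_c$, and a random tape common to all steps. It may compute for free, but it passes information to later steps only through the memory. Its cost is the expected number of reads and writes, called *probes*.

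An online RAM program with $O(1)$ registers and running time $T$ gives such an algorithm with $O(T+n)$ probes. Keeping all earlier tokens and outputs available for rereading adds only $O(N/w+n)$ probes for our tasks.

Our quantum circuits use $X$, $Z$, Hadamard, CNOT, CZ and Toffoli gates, preparation of $|0\rangle$, and computational-basis measurement. Each of these counts as one gate, and an input bit may act as a classical control. We also consider a *RAM with a quantum register* [22]. This is an ordinary RAM with one extra unit-cost instruction, which applies a gate to qubits at classically specified addresses.

### B. Quantum advantage in running time

For $\ell$ a power of two, view $f,g\in\{\pm1\}^\ell$ as functions on $\mathbb F_2^{\log_2\ell}$. For a frequency $u$, define

$$
F(f,g,u)=\frac1{\sqrt\ell}\sum_z f(z)g(z)(-1)^{u\cdot z},
\qquad
\pi(f,g,u)=-\cos\big(2F(f,g,u)\big).
$$

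In the basic game, one player sees $f$ and outputs a share $s$. The other sees $g$ and outputs a share $s'$. Their payoff is $\pi(f,g,s+s')$.

With $\log_2\ell$ Bell pairs, the expected payoff tends to $3e^{-2}\approx0.406$. Classical players who exchange $o(\ell)$ bits obtain at most $e^{-2}+o(1)$, where $e^{-2}\approx0.135$. The payoff oscillates for a reason: merely finding a large Fourier coefficient is easier by a logarithmic factor [23].

We place one game on each edge of the hypercube of token positions. The output $y_c$ consists of $D$ shares $s_{c,0},\dots,s_{c,D-1}\in\mathbb F_2^b$. If bit $j$ of $c$ is zero and $c'=c+2^j$, the edge $\{c,c'\}$ has payoff

$$\pi(x_c,x_{c'},s_{c,j}+s_{c',j}).$$

A translation is valid when the average payoff over all edges is at least $1/3$. We call this the *Fourier translation task* $R_{n,B}$.

**Theorem 1 (Quantum speedup without noise).** *Let $B\ge D^5$.*

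*(a) There is a quantum model for $R_{n,B}$ with score $1-2^{-\Omega(n/\log n)}$. It prepares Bell pairs and then applies the same circuit to each token, with no communication between tokens. Including the preparation, it has $O(N)$ gates and depth $O(\log B)$.*

*(b) For $B=n$, a RAM with a quantum register and word size $w=\Theta(\log N)$ achieves this score online in $O(N/w)$ steps.*

*(c) Fix $\gamma>0$. A causal circuit with score at least $\gamma$ has $\Omega_\gamma(N\log n)$ gates. An online cell-probe algorithm with $w\ge\log_2n$ and score at least $\gamma$ makes $\Omega_\gamma((N/w)\log n)$ probes.*

Take $B=n$, so that $\log n=\Theta(\log N)$. The quantum machine then spends constant time per input word, and every online classical RAM needs $\Omega(\log N)$ time per word on average.

For $B\ge w$ the probe bound is tight. A classical algorithm can set all earlier shares to zero, reread the earlier neighbours of each token, and sample each frequency from the distribution in Lemma 4 below.

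A logarithmic advantage could easily be lost to the overhead of error correction. Here it survives, because each payoff depends on only a small part of the circuit.

In our noise model, each operation in the preparation and token circuits suffers independent depolarizing noise of strength $p$. This includes waiting steps inside those circuits. As in [9], no further noise accumulates while the prepared pairs are stored. Input bits and classical decoding gates are reliable, and the decoding gates are counted.

**Theorem 2 (Quantum speedup with gate noise).** *There is a constant $p^\star>0$ with the following property. Let $B$ be the least power of two with $B\ge D^5$. In the noise model above, with $p\le p^\star$, a quantum model with $N(\log\log N)^{O(1)}$ gates has score $1-2^{-\Omega(n/\log n)}$ on $R_{n,B}$. Noiseless causal circuits need $\Omega(N\log N)$ gates to reach any fixed positive score.*

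### C. Quantum advantage with a small memory

The model of Theorem 1 stores many Bell pairs. A large store is not needed for the speedup.

Consider the aligned blocks of $2^{j+1}$ tokens, for $\lceil 2D/3\rceil\le j\le D-1$. Each block plays a single game, in which $f$ is its whole left half and $g$ is its whole right half. Each share is output with the last token of its half. Average the payoffs first within each $j$ and then over $j$. The task $R'_{n,B}$ asks for an average of at least $1/3$.

**Theorem 3 (Quantum speedup with few qubits).** *Let $B$ be the least power of two with $B\ge D^2$. A noiseless online quantum circuit with $O(\log^2N)$ qubits and $O(N)$ gates has score $1-O(1/\log N)$ on $R'_{n,B}$. Both lower bounds of Theorem 1(c) hold for $R'_{n,B}$.*

## III. Discussion

These results link the two questions raised in [9]. If a Bell pair replaces only a constant number of classical bits, its preparation costs as much as the communication it saves. In our construction, $b$ pairs replace $\Omega(2^b)$ bits. In addition, one pass over a token serves all the games in which that token takes part. Together these two effects turn a communication advantage into a time advantage.

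The constants in our lower bound are very small, so the results are asymptotic. We make no claim about present-day experiments.

Three questions remain open. Is there a comparable separation for a task with a unique correct output? Does Theorem 3 survive constant noise on idle qubits as well as gates? Can the gap grow beyond a single logarithm, for instance for worst-case delay per token?

## IV. Methods

### A. Classical lower bound

Consider a block of tokens and condition on everything before it. We describe what its right half learns from its left half by a random variable $\tau$. Given $\tau$, the two halves are independent.

If $\tau$ carries little information, most pieces of the input keep nearly full entropy. For two such pieces, $F$ is close to a normalized sum of random signs plus an independent shift. No shift can raise the expected payoff above $e^{-2}$.

Many blocks must therefore transfer information proportional to their length. Each wire, and each pair of consecutive probes to a cell, is charged to at most one block. Summing over $\Theta(\log n)$ block sizes gives the bound.

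### B. Quantum models

A token must apply the phase $f(z)$ to each of $D$ registers. Doing this separately would take $O(DB)$ gates and give no speedup.

We instead divide the table of $f$ into about $D^3$ segments. On most of the superposition, the $D$ registers point into different segments. Each segment then needs only one table lookup, and the total cost is $O(B)$. The small-memory model uses the same idea, with whole tokens as the segments.

---

# Supplementary Materials

## S1. Preliminaries

Entropies are in bits unless stated otherwise. The *deficiency* of a random $f\in\{\pm1\}^\ell$ is $\operatorname{def}(f)=\ell-H(f)$. We use three published results.

**Marton's inequality [24].** Suppose the law of $f\in\{\pm1\}^\ell$ has relative entropy $a$ nats from the uniform law. Then $f$ can be coupled with a uniform $f^\circ$ at expected Hamming distance at most $\sqrt{a\ell/2}$. Equivalently,

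$$\mathbb E\|f-f^\circ\|_2^2\le\sqrt{8a\ell}.\tag{1}$$

**Janson's inequality [25].** Suppose $m$ random variables in $[-1,1]$ can be partitioned into $\chi$ classes, each consisting of mutually independent variables. Then their average falls below its mean by at least $t$ with probability at most $\exp(-t^2m/(2\chi))$.

**The threshold theorem [26].** There are constants $p^\star,\kappa>0$ with the following property. Take a circuit with $M$ locations and an accuracy $\delta>0$. Each location can be replaced by a gadget of size $O(\log^\kappa(M/\delta))$ acting on the corresponding code blocks. Under independent noise of strength at most $p^\star$, the decoded output is within total variation distance $\delta$ of the ideal output. A gadget depends only on the type of its location and the level of concatenation.

We treat both tasks together. A *block of level $j$* is an aligned interval of $2^{j+1}$ tokens. We write $I$ and $J$ for its left and right halves.

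**Definition 1 (Multiscale task).** Choose a set of $L$ levels in $\{0,\dots,D-1\}$. For each chosen level $j$, choose a power of two $\ell_j$ with $B\le\ell_j\le2^jB$. Cut both halves of each level-$j$ block into consecutive pieces of $\ell_j$ bits. Corresponding pieces of $I$ and $J$ play the basic game, and each share is output with the last token of its piece.

Let $X_v$ be the average payoff in block $v$. Define

$$X=\sum_v\omega_vX_v,\qquad \omega_v=\frac{2^{j+1}}{nL}\quad\text{for }v\text{ of level }j.$$

The weights sum to one. A translation is valid if $X\ge1/3$.

The task $R_{n,B}$ uses all levels and $\ell_j=B$. The task $R'_{n,B}$ uses the levels $j\ge\lceil2D/3\rceil$ and $\ell_j=2^jB$. In both cases $L\ge D/3-1$. We assume throughout that $B\ge4$.

## S2. Classical lower bound

### A. Inner products of high-entropy strings

**Lemma 1.** *Let $\ell\ge4$. Let $f,g\in\{\pm1\}^\ell$ be independent, each with deficiency at most $\varepsilon\ell$. Then*

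$$\Big|\mathbb E\,e^{2i\langle f,g\rangle/\sqrt\ell}\Big|\le e^{-2}+23\,\varepsilon^{1/8}.$$

*Proof.* Put $\eta=\sqrt{8\varepsilon}$. We may assume $\eta\le1$, since otherwise the bound exceeds one. Both laws have relative entropy at most $\varepsilon\ell$ nats from uniform.

*Step 1: few directions have large second moment.* Let $P$ project onto the eigenvectors of $\Sigma=\mathbb E\,gg^{\mathsf T}$ with eigenvalue greater than $4$. Let $r$ be its rank and $P^\perp=1-P$. A uniform string $g^\circ$ satisfies $\mathbb E\|Pg^\circ\|^2=r$. Hence (1) gives

$$4r\le\mathbb E\|Pg\|^2\le2r+2\eta\ell .$$

Thus $r\le\eta\ell$. The upper estimate also applies to $f$, so

$$\mathbb E\|Pg\|^2\le4\eta\ell,\qquad \mathbb E\|Pf\|^2\le4\eta\ell.\tag{2}$$

*Step 2: reveal $f$ approximately in those directions.* Let $Z$ be an independent standard Gaussian vector in the range of $P$, and let $W=Pf+Z$. The mutual information between $f$ and $W$ is at most the average relative entropy of the law of $W$ given $f$ from the law of $Z$. In nats,

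$$I(f:W)\le\tfrac12\,\mathbb E\|Pf\|^2\le2\eta\ell .$$

The law of $f$ given $W$ therefore has average relative entropy at most $\varepsilon\ell+2\eta\ell\le3\eta\ell$ nats from uniform.

Apply (1) for each value of $W$, and then apply Jensen's inequality. We obtain a string $f^\circ$ that is uniform given $W$ and satisfies

$$\mathbb E\|f-f^\circ\|^2\le\sqrt{24\eta}\,\ell.\tag{3}$$

The projector $P$ depends only on the law of $g$. We can therefore take $(f,Z,f^\circ)$ to be independent of $g$. In particular, $f^\circ$ is uniform given $(W,g)$.

*Step 3: decompose the inner product.* We have

$$
\langle f,g\rangle=\langle f^\circ,g\rangle+\langle W,g\rangle+E,
$$

where

$$
E=\langle f-f^\circ,P^\perp g\rangle-\langle f^\circ,Pg\rangle-\langle Z,g\rangle .
$$

Since $\|P^\perp\Sigma P^\perp\|\le4$, independence and (3) bound the second moment of the first term of $E$ by $4\sqrt{24\eta}\,\ell$. Each of the other two terms has second moment $\mathbb E\|Pg\|^2$, which is at most $4\eta\ell$ by (2). Hence

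$$\frac{\mathbb E|E|}{\sqrt\ell}\le2(24\eta)^{1/4}+4\sqrt\eta\le8.5\,\eta^{1/4}.$$

Given $(W,g)$, the term $\langle W,g\rangle$ is constant and $\langle f^\circ,g\rangle$ is a sum of $\ell$ independent uniform signs. Therefore

$$\Big|\mathbb E\,e^{2i\langle f,g\rangle/\sqrt\ell}\Big|\le\cos^\ell(2/\sqrt\ell)+17\eta^{1/4}.$$

Finally, $\cos t\le e^{-t^2/2}$ on $[0,\pi/2]$, and $17\cdot8^{1/8}<23$. ∎

### B. Information transfer

For a block $v$ with halves $I$ and $J$, let $\mathcal P_v$ consist of the algorithm's randomness and all tokens before $I$. Given $\mathcal P_v$, the strings $x_I$ and $x_J$ are independent and uniform. Since the algorithm is online, its outputs during $I$ are a function of $(\mathcal P_v,x_I)$.

**Definition 2 (Transfer cost).** An online algorithm has *transfer cost at most $C$* if, for every block $v$, there is a random variable $\tau_v$ such that:

1. $x_I$ and $x_J$ are independent given $(\mathcal P_v,\tau_v)$;
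2. the outputs during $J$ are a function of $(\mathcal P_v,\tau_v,x_J)$;
3. the numbers $C_v=I(x_Ix_J:\tau_v\mid\mathcal P_v)$ satisfy $\sum_vC_v\le C$.

**Proposition 1.** *On a multiscale task with $L$ levels, an algorithm with transfer cost at most $C$ has score at most*

$$6\left[23\left(\frac{2C}{NL}+\frac{2b}{B}\right)^{1/8}+\frac4L\right].$$

*Proof.* Fix a block $v$ of level $j$. Write $\ell=\ell_j$ and $h=2^jB$. Condition on a value of $(\mathcal P_v,\tau_v)$, and compute all deficiencies under this conditional law.

For a game $e$ in the block, let $f_e,g_e$ be its pieces and $s_e,s'_e$ its shares. Define

$$\tilde f_e(z)=f_e(z)(-1)^{s_e\cdot z},\qquad \tilde g_e(z)=g_e(z)(-1)^{s'_e\cdot z}.$$

The first string is a function of $x_I$ and the second is a function of $x_J$, so they are independent. The payoff equals $-\cos(2\langle\tilde f_e,\tilde g_e\rangle/\sqrt\ell)$.

The pair $(\tilde f_e,s_e)$ determines $f_e$, and a share has $\log_2\ell$ bits. The same holds for $g_e$. Both modified strings therefore have deficiency at most $\varepsilon_e\ell$, where

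$$\varepsilon_e=\frac{\operatorname{def}(f_e)+\operatorname{def}(g_e)}{\ell}+\frac{2b}{B}.$$

By Lemma 1, the conditional expected payoff is at most $e^{-2}+23\varepsilon_e^{1/8}$.

The pieces partition $x_Ix_J$. Subadditivity of entropy gives

$$\mathbb E\sum_e\big[\operatorname{def}(f_e)+\operatorname{def}(g_e)\big]\le C_v.$$

The block contains $h/\ell$ games. Set $\mu_v=\mathbb E[X_v\mid\mathcal P_v]$. Jensen's inequality yields

$$\mathbb E(\mu_v-e^{-2})_+\le23\left(\frac{C_v}{h}+\frac{2b}{B}\right)^{1/8}.$$

Since $\omega_v=2h/(NL)$, another use of Jensen's inequality gives

$$\mathbb E\sum_v\omega_v(\mu_v-e^{-2})_+\le23\left(\frac{2C}{NL}+\frac{2b}{B}\right)^{1/8}.\tag{4}$$

Level $j$ has $2^{D-j-1}$ blocks. Taken in time order, their variables $X_v-\mu_v$ are martingale differences of variance at most one. Their average thus has expected absolute value at most $2^{-(D-j-1)/2}$. Summing over levels,

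$$\mathbb E\Big|\sum_v\omega_v(X_v-\mu_v)\Big|\le\frac1L\sum_{k\ge0}2^{-k/2}\le\frac4L.\tag{5}$$

The sum of the bounds (4) and (5) is an upper bound on $\mathbb E(X-e^{-2})_+$. Since $1/3-e^{-2}>1/6$, Markov's inequality proves the claim. ∎

### C. Transfer cost of circuits and probes

**Lemma 2.** *A causal circuit with $G$ gates and $Y$ output bits has transfer cost at most $2G+Y$.*

*Proof.* Give each input bit the index of its token as its time. Give each gate the largest time of an input bit from which it can be reached. Gates that cannot be reached from the input depend only on the randomness, and we give them time $-1$. Treat each bit of $y_c$ as a terminal of time $c$ with one incoming wire. By causality, time never decreases along a wire.

Let $\tau_v$ list the values on all wires whose source has time in $I$ and whose destination has time in $J$. It is a function of $(\mathcal P_v,x_I)$, which gives condition 1.

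Values with time before $I$ are determined by $\mathcal P_v$. All gates and terminals with time in $J$ can therefore be evaluated from $(\mathcal P_v,\tau_v,x_J)$. This gives condition 2.

A wire is listed only for the smallest block that contains the times of both its ends. There are at most $2G+Y$ wires, which gives condition 3. ∎

For a RAM, the cells read during $J$ may depend on both halves of the input. Listing those cells need not leave the halves independent. We restore independence by adding a random colouring of the addresses.

**Lemma 3.** *If $w\ge D$, an online cell-probe algorithm with $T$ expected probes has transfer cost at most $5wT+3n$.*

*Proof.* Fix $v$ and condition on $\mathcal P_v$. This fixes the memory $M_0$ at the start of $I$. Let $A_I$ and $A_J$ be the sets of addresses probed during the two halves, and set

$$Z=A_I\cap A_J,\qquad p=|A_I\setminus Z|,\qquad r=|A_J\setminus Z|.$$

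Let $\theta$ record $Z$, the contents of its cells at the end of $I$, and the numbers $p$ and $r$.

Draw a red–blue colouring $\sigma$ of all addresses. It is uniform subject to $A_I\setminus Z$ being red and $A_J\setminus Z$ being blue. Set $\tau_v=(\theta,\sigma)$.

*Independence.* For a candidate value $(\theta,\sigma)$, define two tests.

- The left test runs the algorithm on $x_I$ from $M_0$. It checks that all of $Z$ is probed and ends with the recorded contents. It also checks that exactly $p$ other addresses are probed, all red.
- The right test runs the algorithm on $x_J$, starting from $M_0$ with the recorded contents written into $Z$. It accepts if the run terminates, all of $Z$ is probed, and exactly $r$ other addresses are probed, all blue.

The true record, together with any compatible colouring, passes both tests.

Conversely, suppose both tests pass. Every address outside $Z$ that the right test probes is blue, so it was not touched during $I$. Every address in $Z$ has its true contents. By induction on the probes, the right test reproduces the true execution. Hence $\theta$ is the true record and $\sigma$ is compatible with it.

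Let $U$ be the uniform law on colourings. We have shown that

$$
\Pr[x_I,x_J,\theta,\sigma]
=\Pr[x_I]\,\Pr[x_J]\;2^{p+r}\,U(\sigma)\;
\mathbf 1[\text{left test passes}]\;\mathbf 1[\text{right test passes}].
$$

For fixed $(\theta,\sigma)$, this is a function of $x_I$ times a function of $x_J$. Condition 1 follows. The right test also computes the outputs during $J$, which gives condition 2.

*Information.* Encode $|Z|$, $p$ and $r$ in unary, followed by the addresses and contents of $Z$. This is a prefix code for $\theta$ of length $(2w+1)|Z|+p+r+3$.

Given the input, the law of $\sigma$ has relative entropy $p+r$ from $U$. Hence $\sigma$ adds at most $\mathbb E(p+r)$ bits of information. Averaging over $\mathcal P_v$,

$$C_v\le\mathbb E\big[(2w+1)|Z|+2(p+r)+3\big].$$

Charge each address in $Z$ to its first probe during $J$. The preceding probe to that address lies in $I$, so $v$ is the smallest block containing both probes. Each probe is therefore charged at most once, and $\sum_v\mathbb E|Z|\le T$.

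The blocks of a single level are disjoint, so $\sum_v\mathbb E(p+r)\le DT$. There are fewer than $n$ blocks. Thus

$$\sum_vC_v\le(2w+1+2D)T+3n\le5wT+3n.\qquad∎$$

**Corollary 1.** *The lower bounds of Theorem 1(c) hold for $R_{n,B}$ and $R'_{n,B}$ whenever $B\ge D^2$.*

*Proof.* We have $b/B\to0$ and $L\ge D/3-1$. By Proposition 1, a score of at least $\gamma$ forces $C=\Omega_\gamma(ND)$. Both tasks have at most $nDb=o(ND)$ output bits, and $3n=o(ND)$. Now apply Lemmas 2 and 3. ∎

## S3. Quantum models

### A. The basic game

Write $U_f|z\rangle=f(z)|z\rangle$. Two players share the state $\ell^{-1/2}\sum_z|z\rangle|z\rangle$. They apply $U_f$ and $U_g$, apply a Hadamard gate to each qubit, and measure [12, 13].

**Lemma 4.** *The sum $u=s+s'$ of the outcomes has probability $F(f,g,u)^2/\ell$. For independent uniform $f$ and $g$, the expected payoff tends to $3e^{-2}$ as $\ell\to\infty$. In particular, it is at least $0.4$ for large $\ell$.*

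*Proof.* The outcome $(s,s')$ has amplitude $F(f,g,s+s')/\ell$, and there are $\ell$ outcomes with each sum.

For each fixed $u$, the variable $F(f,g,u)$ is distributed as $G_\ell$, a sum of $\ell$ uniform signs divided by $\sqrt\ell$. The expected payoff is therefore $-\mathbb E[G_\ell^2\cos2G_\ell]$. Since $\mathbb EG_\ell^4\le3$, the central limit theorem shows that this converges to

$$\frac{d^2}{d\lambda^2}e^{-\lambda^2/2}\Big|_{\lambda=2}=3e^{-2}.\qquad∎$$

### B. One table lookup for many registers

A *lookup* of a table $t\in\{\pm1\}^M$ is the unitary

$$|a,z\rangle\mapsto t(z)^a|a,z\rangle,$$

where $a$ is a flag bit.

**Lemma 5.** *A lookup has a fixed circuit with $O(M)$ gates and depth $O(\log M)$, in which the entries of $t$ are classical controls. If $t$ may instead select the operands of the gates, then $O(M/\log M)$ gates suffice. Each selection reads one field of $O(\log M)$ consecutive bits of $t$.*

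*Proof.* We first compute the $M$ indicator bits $a\cdot[z=k]$. Split $z$ into two halves, compute the indicators of each half recursively, and take all pairwise products. Multiply the results by $a$. With trees of CNOT gates for copying, this takes $O(M)$ gates and depth $O(\log M)$. Apply $Z$ to indicator $k$ when $t(k)=-1$, and then uncompute.

For the second statement we use the Four Russians method [27]. Let $m$ be the largest power of two not exceeding $\frac12\log_2M$. Arrange $t$ in $M/m$ rows of length $m$.

Compute the row indicators $r_i$ of $z$, each multiplied by $a$. For every set $S$ of columns, compute the bit $p_S$ that says whether the column of $z$ lies in $S$. Each $p_S$ is the XOR of an earlier one and a column indicator, so these bits take $O(2^m)=O(\sqrt M)$ gates.

Let $S_i$ be the set of negative entries in row $i$. Apply CZ to $r_i$ and $p_{S_i}$ for each $i$, and then uncompute. The total is $O(M/m+\sqrt M)$ gates. ∎

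**Lemma 6.** *Let $B\ge D^5$. For each $f\in\{\pm1\}^B$ there is a diagonal unitary $V_f$ on $D$ registers of $b$ qubits, with entries $\pm1$. It agrees with $U_f^{\otimes D}$ on all but a fraction $1/(2D)$ of the basis states. It has a fixed circuit with $O(B)$ gates and depth $O(b)$. With operands selected by $f$, it takes $O(B/b)$ gates.*

*Proof.* Let $K$ be the least power of two with $K\ge D^3$. Split $f$ into $K$ segments of length $M=B/K$, so that $M\ge B^{2/5}/2$. Write the value of register $j$ as $(k_j,z_j)$, a segment number and an offset.

For each segment $k$, compute into ancillas

$$\alpha_k=\bigoplus_{j:\,k_j=k}(1,z_j).$$

Apply the lookup of segment $k$ to $\alpha_k$, and then uncompute $\alpha_k$. This defines $V_f$.

If the $k_j$ are distinct, each $\alpha_k$ is either zero or equal to one $(1,z_j)$. The total phase is then $\prod_jf(k_j,z_j)$, as required. The fraction of basis states with a repeated $k_j$ is at most $\binom D2/K\le1/(2D)$.

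Computing all the $\alpha_k$ takes $O(KDb)=O(B^{4/5}b)=O(B/b)$ gates. With copying trees, it takes depth $O(b)$. By Lemma 5, the lookups take $O(KM)=O(B)$ gates in the fixed circuit. With selected operands they take $O(KM/\log M)=O(B/b)$ gates. ∎

### C. Proof of Theorem 1

Prepare $b$ Bell pairs for each edge of the hypercube. Token $c$ holds one register for each of its $D$ edges. It applies $V_{x_c}$ and then Hadamard gates, measures, and outputs the $D$ results as its shares.

The total number of gates is $O(nDb+nB)=O(N)$, and the depth is $O(b)$.

Fix an edge. Operations at other tokens do not affect the distribution of its shares. In the computational basis, the registers at each of its endpoints are uniform. By Lemma 6, replacing $V_f$ with $U_f^{\otimes D}$ at both endpoints changes the state vector by at most $2/\sqrt D$ in norm. The expected payoff therefore changes by at most $4/\sqrt D$. By Lemma 4, it is at least $0.39$ for large $n$.

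The payoff of an edge depends only on its two tokens and on the Bell pairs incident to them. Say that two edges conflict if an endpoint of one equals or neighbours an endpoint of the other. Edges with no conflicts among them depend on disjoint tokens and disjoint pairs, so their payoffs are mutually independent.

Each edge conflicts with fewer than $2D^2$ others. A greedy colouring splits the $nD/2$ edges into $2D^2$ classes without conflicts. Janson's inequality bounds the probability of an average below $1/3$ by $2^{-\Omega(n/D)}$. This proves (a).

For (b), let $B=n$, so that $b=\Theta(w)$. Use the version of Lemma 6 with selected operands, which implements the same unitary. Apart from these operands and the base address of the token's registers, its gate list is the same for every token. The RAM writes this list once, in $Bb^{O(1)}=o(N/w)$ steps.

Each selected operand is found from a field of the token in $O(1)$ word operations. Each token therefore takes $O(B/b)$ steps. Preparing the Bell pairs takes a further $O(nDb)=o(N/w)$ steps. The total is $O(N/w)$.

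Part (c) is Corollary 1. ∎

### D. Proof of Theorem 2

Apply the threshold theorem to each location of the fixed circuit from Theorem 1(a), using one level of concatenation throughout. Gates controlled by input bits become classically controlled logical $Z$ gates. Each token decodes its own measurement results.

Fix an edge. Its shares depend only on two token circuits and on the preparation of at most $2Db$ Bell pairs. This subcircuit has $O(Bb)$ locations, including waiting steps.

Choose the level of concatenation so that a circuit of this size is simulated to accuracy $1/B$. The overhead is $b^{O(1)}$ per location. Every edge then has expected payoff at least $0.39-2/B$, which exceeds $0.38$ for large $n$.

Each gadget acts within one token circuit or one preparation circuit, and faults are independent. Edges without conflicts therefore still have mutually independent payoffs. Janson's inequality again gives score $1-2^{-\Omega(n/D)}$.

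The total number of gates is $Nb^{O(1)}$. Since $B<2D^5$, we have $b=O(\log\log N)$ and $D=\Theta(\log N)$. The classical bound is Corollary 1. ∎

### E. Proof of Theorem 3

For each level $j\ge\lceil2D/3\rceil$, keep a register of $j+b$ qubits. Prepare it in the uniform superposition at the start of each level-$j$ block. Write its value as $(k_j,z_j)$, with $0\le k_j<2^j$ and $z_j\in\mathbb F_2^b$. The register *points to* token $c$ if $k_j=c\bmod2^j$. It thus points to one token in each half of its block.

When token $c$ arrives, compute

$$\alpha=\bigoplus_{j:\ k_j=c\bmod2^j}(1,z_j).$$

Apply the lookup of $x_c$ to $\alpha$, and then uncompute $\alpha$.

The left share of every block is zero. At the end of a block, apply Hadamard gates to its register, measure it, and output the result as the right share.

Each token takes $O(D(D+b)+B)=O(B)$ gates. The ancillas are reused, so the number of qubits is $O(D(D+b)+B)=O(\log^2N)$.

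No operation depends on a measurement result. For the analysis, we may therefore give every block its own register and postpone all final Hadamard gates and measurements. What precedes them is a diagonal unitary with entries $\pm1$, applied to a uniform superposition.

Suppose that, in a given basis state, no token is pointed to by two registers. The phase of this state is then exactly $\prod_vf_v(\zeta_v)g_v(\zeta_v)$. Here $\zeta_v$ is the value of the register of block $v$, and $f_v,g_v$ are the two halves of that block. The fraction of the remaining basis states is at most

$$\frac n2\Big(\sum_{j\ge\lceil2D/3\rceil}2^{-j}\Big)^2\le2n^{-1/3}.$$

The output is thus within total variation distance $O(n^{-1/6})$ of an ideal experiment. In that experiment, each block samples $u$ with probability $F(f_v,g_v,u)^2/\ell_j$, independently given the input.

In the ideal experiment each payoff has mean at least $0.4$, by Lemma 4. Blocks of the same level have independent payoffs. The calculation in (5) gives $\mathbb E|X-\mathbb EX|\le4/L$, so $\Pr[X<1/3]\le60/L$.

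The score is therefore $1-O(1/\log N)$. The classical bounds are Corollary 1. ∎
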